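# Bike-Sharing User Dissatisfaction at Polynomial Precision: Nearly Tight Bounds on the Number of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaspi, Raviv and Tzur model user dissatisfaction at a bike-sharing station as a function of the initial numbers of usable and unusable bicycles. For use in linear optimization, they fit it with one plane per state, about $C^2/2$ planes for a station with $C$ lockers. We study how far auxiliary variables can reduce this number. For any demand process and any probability of unusable returns, the fitted values can be reproduced to within $\varepsilon$ by $O(C(\log C)^{3/4}\log\log C)$ inequalities, provided that the penalties, the expected number of users and $1/\varepsilon$ are polynomially bounded in $C$. Conversely, for every large $C$ there is a station, with scenario-based demand, at which accuracy $1/(32C^3)$ requires $C/19$ inequalities, and $\Omega(C^2)$ inequalities without auxiliary variables. We also give an explicit example: with unit Poisson rates, unit penalties, a unit horizon and no unusable returns, every exact formulation has $\Omega(C)$ inequalities and $\Omega(C^2)$ nonzero coefficients.

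## 1. Introduction

Operators of bike-sharing systems must decide where to bring bicycles and where to collect broken ones. An optimization model for these decisions needs a description of the service level at each station as a function of its inventory. This description is repeated for every station, so it is natural to ask how small it can be.

Raviv and Kolka (2013) described the service level by a convex function of the initial inventory. Kaspi et al. (2017) added the number of unusable bicycles as a second argument, obtaining the Extended User Dissatisfaction Function (EUDF). They showed that it is M$^\natural$-convex when no unusable bicycles are returned during the period; see also Freund et al. (2022). For the general case, they proposed fitting one plane at each state. Their description has $(C+1)(C+2)/2$ inequalities, whereas the univariate function needs only $O(C)$.

The saving that auxiliary variables can provide is studied under the name of extension complexity. Fiorini et al. (2012) proved that generic $n$-gons need $\Omega(\sqrt n)$ inequalities, and Shitov (2020) proved that $O(n^{2/3})$ always suffice. Applying the latter result to each row of the EUDF table, and joining the rows by the method of Balas (1979), gives an exact formulation with $O(C^{5/3})$ inequalities. This is the best bound we know how to derive from earlier work. Even the conjectured bound of $O(\sqrt n)$ for polygons, which Black et al. (2026) list as open, would give only $O(C^{3/2})$ in this way. In higher dimensions, Kwan et al. (2022) obtained $O(\sqrt n)$ for random polytopes. Their proof needs well-distributed vertices, whereas an EUDF may have large flat parts and sharp ridges.

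We establish three results.

1. The fitted values of any EUDF can be reproduced with $O(C(\log C)^{3/4}\log\log C)$ inequalities, whenever the ratio of its largest value to the permitted error is polynomially bounded in $C$ (Theorem 1 and Corollary 1). No convexity assumption is needed.
2. At accuracy $1/(32C^3)$ or finer, $\Omega(C)$ inequalities are necessary in the worst case, and $\Omega(C^2)$ are necessary without auxiliary variables (Theorem 2).
3. For exact formulations, $\Omega(C)$ inequalities and $\Omega(C^2)$ nonzero coefficients are necessary already for a Poisson station with unit rates (Theorem 3).

The idea of letting one inequality serve many distant facets is due to Shitov (2014) and Kwan et al. (2022). The new step is to make it work without any regularity of the function. We use a random sample of planes to locate suitable cells, set aside the states that are hard to cover, and bound their number by counting lattice points. The lower bounds apply a theorem of Averkov et al. (2018) and the transcendence argument of Fiorini et al. (2012) to stations constructed here.

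Section 2 defines the formulations under study. Section 3 analyzes the supporting planes, and Section 4 assembles the small formulation. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Linear formulations of the EUDF

We recall the model of Kaspi et al. (2017); the main notation is listed in Appendix A1. A station with $C\ge2$ lockers starts the period $[0,T]$ with $I_0$ usable and $B_0$ unusable bicycles. Renters and returners arrive according to a stochastic process. A renter who finds no usable bicycle leaves at a penalty $p$, and a returner who finds no vacant locker leaves at a penalty $h$. A returned bicycle is unusable with probability $\phi$, and unusable bicycles remain in their lockers.

The EUDF $F(I_0,B_0)$ is the expected total penalty. It is defined on the set of states

$$\theta=\{(I_0,B_0)\in\mathbb Z^2:\ I_0\ge0,\ B_0\ge0,\ I_0+B_0\le C\}.$$

We write $\Theta$ for the convex hull of $\theta$. A *table* is any function $f:\theta\to\mathbb R$, and a *plane* is an affine function on $\mathbb R^2$. Logarithms are to base 2.

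**Definition 1: Convex envelope.** For $x\in\Theta$, let $\bar f(x)$ be the minimum of $\sum_y\omega_yf(y)$ over all probability vectors $\omega$ on $\theta$ with mean $x$.

At each state $x$, the procedure of Kaspi et al. finds a plane that lies nowhere above the table and is as high as possible at $x$. By linear programming duality, its height there is $\bar f(x)$. Their fitted function therefore agrees with $\bar F$ at every state. If $F$ is convex-extensible, these values are those of $F$ itself.

**Definition 2: Formulation.** A formulation of a function $g:\mathbb R^2\to\mathbb R\cup\{+\infty\}$, finite on $\Theta$, is a finite system of linear equations and weak inequalities in $x\in\mathbb R^2$, $z\in\mathbb R$ and auxiliary variables, whose projection onto $(x,z)$ is $\{(x,z):z\ge g(x)\}$. The coefficients may be arbitrary real numbers. Its *size* is the number of inequalities, including sign constraints. It is *$\varepsilon$-accurate* for $f$ if $|g-\bar f|\le\varepsilon$ on $\theta$.

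## 3. Analysis of the supporting planes

Section 3.1 provides two geometric tools. Section 3.2 uses them to construct a small system that is tight at most of the states in a given set.

### 3.1. Colors and cells

The first tool decides which planes will share an inequality.

**Lemma 1.** Let $\mathcal L$ be a finite set of planes and let $A\ge2$ be an integer. The planes can be colored with $17A$ colors so that, for every $(x,z)$, if at most $A$ planes satisfy $\ell(x)>z$, then these planes have distinct colors.

Colorings of this type are known; see Aloupis et al. (2009). A proof by the sampling argument of Clarkson and Shor (1989) is included in Appendix A2.

The second tool provides cells on which nonnegative affine functions are almost constant. They play the role that Macbeath regions play in polytope approximation, as in Arya et al. (2017). We use two classical facts:

- **Pick's formula.** A lattice polygon with $i$ interior and $j$ boundary lattice points has area $i+j/2-1$.
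- **Sas (1939).** For $k\ge3$, every planar convex body contains a convex polygon with at most $k$ vertices and at least a fraction $\frac{k}{2\pi}\sin\frac{2\pi}{k}$ of its area. This fraction is at least $1-7/k^2$.

**Lemma 2.** Let $P$ be the convex hull of a nonempty finite subset of $\mathbb Z^2$, let $\nu$ be the number of lattice points in $P$, and let $k\ge3$ be an integer. There are $O(k\log^2k)$ cells in $P$, each a point, a segment or a convex quadrilateral, such that:

(a) at most $24\nu/k^2$ lattice points of $P$ lie in no cell;

(b) if $u$ is affine and nonnegative on $P$, and $x,y$ lie in the same cell, then $|u(y)-u(x)|\le u(x)/5$.

**Proof:** By Pick's formula, the area of $P$ is at most $\nu$. If $P$ has at most $k$ vertices, put $P'=P$. Otherwise, take the polygon given by Sas's theorem. The area of the convex hull of $k$ points is a convex function of each point separately. We can therefore move these points, one at a time, to vertices of $P$ without losing area. Call the result $P'$.

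Each part of $P$ cut off by an edge of $P'$ is a lattice polygon. If its area is $a$, it contains at most $2a+2$ lattice points, at least two of which belong to $P'$. Hence at most $14\nu/k^2$ lattice points lie in $P\setminus P'$.

Triangulate $P'$ by diagonals, or leave it unchanged if it is a point or a segment. This gives $O(k)$ simplices, counting vertices, edges and triangles. Each point of $P'$ lies in the relative interior of exactly one of them. Discard a lattice point if one of its barycentric coordinates in that simplex is less than $k^{-2}$.

To count the discarded points, consider a triangle and a side of lattice length $w$, with the opposite vertex at lattice height $H$. The area is $wH/2$. At lattice points, the barycentric coordinate of that vertex is a multiple of $1/H$, and each positive value is taken by at most $w$ lattice points of the triangle. This coordinate therefore causes at most $wH/k^2$ discards. Summing over the three coordinates and all triangles gives at most $6\nu/k^2$.

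An edge of lattice length $w\ge2$ has $w-1$ interior lattice points and causes at most $2w/k^2\le4(w-1)/k^2$ discards. Edges of lattice length 1 and vertices cause none. Thus the edges contribute at most $4\nu/k^2$, and the total loss is at most $24\nu/k^2$.

Put $\rho=12/11$. In a simplex with barycentric coordinates $\beta_0,\dots,\beta_d$, where $d\le2$, define cells by

$$\rho^{j_i}\beta_0\le\beta_i\le\rho^{j_i+1}\beta_0\qquad(i=1,\dots,d),$$

with integers $j_i$. Each retained point has $\beta_i/\beta_0\in[k^{-2},k^2]$, so $O(\log^2k)$ cells per simplex cover all retained points. This proves (a).

Within a cell, each ratio $\beta_i/\beta_0$ varies by a factor of at most $\rho$. So does their sum over $i=0,\dots,d$, which is $1/\beta_0$. Hence each $\beta_i$ varies by a factor of at most $\rho^2<6/5$. On the simplex, $u$ is a nonnegative combination of the $\beta_i$, which proves (b). ∎

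### 3.2. Covering most of the states

For the rest of this section, $f$ is a table with values in $\{0,1,\dots,N\}$, where $N\ge1$, and

$$b=\lceil\log(C^4N)\rceil+4.$$

**Definition 3: Block.** A block consists of a finite set $V\subseteq\Theta$ of nodes and functions $\psi_1,\dots,\psi_r:V\to\mathbb R$, with $r\ge1$, such that every probability vector $\omega$ on $V$ satisfies

$$\max_i\sum_v\omega_v\psi_i(v)\ \ge\ \bar f\Big(\sum_v\omega_vv\Big).\tag{1}$$

Its size is $|V|+r$. It *covers* a state $x$ if, for some $\omega$ with mean $x$, the left side of (1) is at most $f(x)$.

Any set $X\subseteq\theta$ is covered by the *trivial block* $V=X$, $\psi_1=f$, of size $|X|+1$.

**Lemma 3.** Let $X$ be a set of $n$ states, not all collinear, on which $f=\bar f$. For every integer $k\ge3$, there is a block of size $O(\sqrt{nbk}\,\log k)$ that covers all but at most

$$\frac n8+\frac{24\,b\,|\theta|}{k^2}$$

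states of $X$.

**Proof:** Put $A=\lceil\sqrt{nbk}\,\log k\rceil\ge4$. If $A>n$, the trivial block suffices, so assume $A\le n$.

*Planes and scales.* Let $\mathcal L$ consist of the affine pieces of the convex envelope of $f|_X$. A triangulation with vertices in $X$ has fewer than $2n$ triangles, so $|\mathcal L|\le2n$. The maximum of these planes equals $f$ on $X$ and is at least $\bar f$ on $\operatorname{conv}X$.

For $x\in X$ and $\ell\in\mathcal L$, define the slack $s_\ell(x)=f(x)-\ell(x)\ge0$. The plane $\ell$ interpolates $f$ at three noncollinear states. The barycentric coordinates of $x$ with respect to these states are ratios of integer determinants of absolute value at most $C^2$, with a common denominator. Hence every slack is zero or lies in $[C^{-2},4C^2N]$.

Call $0$ and the numbers $2^jC^{-2}$, $0\le j\le b-2$, the *scales*. There are $b$ scales, and every slack lies in $[t/2,t]$ for some scale $t$.

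*A sample of planes.* Form $\mathcal S\subseteq\mathcal L$ by including each plane independently with probability $4/A$, and then adding one fixed plane. Call $x\in X$ *regular* if at most $A$ planes of $\mathcal L$ exceed $\max_{\ell\in\mathcal S}\ell(x)$ at $x$.

If $|\mathcal L|\le A$, every state of $X$ is regular. Otherwise, $x$ is regular whenever the sample contains one of its $A$ highest planes, with ties broken in a fixed way. Thus $x$ is irregular with probability at most $e^{-4}$. Since $1/2+8e^{-4}<1$, Markov's inequality gives a sample with $|\mathcal S|\le1+16n/A$ and at most $n/8$ irregular states. Fix such a sample.

Assign each point of $\mathbb R^2$ to the highest plane of $\mathcal S$ at that point, breaking ties by a fixed order. The resulting regions $R_\ell$ are convex and pairwise disjoint.

*The block.* For $\ell\in\mathcal S$ and each scale $t$, let

$$Y_{\ell,t}=\{y\in X\cap R_\ell:\ t/2\le s_\ell(y)\le t\}.$$

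These sets cover $X$. Apply Lemma 2 to the convex hull of each nonempty $Y_{\ell,t}$. Call a state *lost* if it belongs to some $Y_{\ell,t}$ but to none of the cells built for that set. For a fixed $t$ the hulls are disjoint subsets of $\Theta$, so at most $24b|\theta|/k^2$ states are lost in total.

Let $V$ consist of the vertices of all cells. Color $\mathcal L$ by Lemma 1, and for each color $i$ in use put

$$\psi_i(v)=\max\{m(v):\ m\in\mathcal L\text{ has color }i\}.$$

The size is at most $17A+O((n/A)\,bk\log^2k)=O(\sqrt{nbk}\,\log k)$.

If $\omega$ has mean $x$, then $x\in\operatorname{conv}X$, and every plane $m$ of color $i$ satisfies $m(x)=\sum_v\omega_vm(v)\le\sum_v\omega_v\psi_i(v)$. Maximizing over $m$ gives (1).

*Covering.* It remains to show that a regular state $x$ that is not lost is covered. Choose $\ell,t$ with $x\in Y_{\ell,t}$, and a cell built for this set that contains $x$. Let $\omega$ be a probability vector on the vertices of that cell with mean $x$. Write $s=s_\ell(x)$ and $s_m=s_m(x)$, and let $\hat\ell=\ell+s$, so that $\hat\ell(x)=f(x)$.

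For each $m\in\mathcal L$ we have $m\le f\le\ell+t$ on $Y_{\ell,t}$. The affine function $\ell+t-m$ is therefore nonnegative on the hull of $Y_{\ell,t}$. Its value at $x$ is $t-s+s_m\le s+s_m$, and it differs from $\hat\ell-m$ by a constant. By Lemma 2(b), every vertex $v$ of the cell satisfies

$$\big|\hat\ell(v)-m(v)-s_m\big|\le\frac{s+s_m}{5}.\tag{2}$$

Because $x$ is regular and lies in $R_\ell$, at most $A$ planes have $s_m<s$. By Lemma 1, they have distinct colors. Fix a color $i$ and distinguish two cases.

(i) *Every plane of color $i$ has $s_m\ge s/4$.* By (2), $\hat\ell(v)-m(v)\ge(4s_m-s)/5\ge0$. Hence $\psi_i\le\hat\ell$ at the vertices of the cell, and $\sum_v\omega_v\psi_i(v)\le\hat\ell(x)=f(x)$.

(ii) *Some plane $m_0$ of color $i$ has $s_{m_0}<s/4$.* Every other plane $m$ of this color then has $s_m\ge s$. By (2),

$$\hat\ell(v)-m_0(v)\le\frac s2\le\frac{3s}{5}\le\hat\ell(v)-m(v).$$

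Hence $\psi_i=m_0$ at the vertices of the cell, and $\sum_v\omega_v\psi_i(v)=m_0(x)\le f(x)$.

The same $\omega$ works for every color, so $x$ is covered. ∎

## 4. A formulation of nearly linear size

Given blocks $(V_j,\psi_{j1},\dots,\psi_{jr_j})$, we join them as follows.

**Decision variables:**

- $x$: initial inventory of usable and unusable bicycles
- $z$: dissatisfaction charged to the station
- $\omega_{jv}$: weight of node $v$ in block $j$
- $z_j$: contribution of block $j$

**Model:**

$$x=\sum_j\sum_{v\in V_j}\omega_{jv}\,v,\qquad\sum_j\sum_{v\in V_j}\omega_{jv}=1,\qquad z=\sum_jz_j\tag{3}$$

$$z_j\ge\sum_{v\in V_j}\psi_{ji}(v)\,\omega_{jv}\qquad\forall j,\ i=1,\dots,r_j\tag{4}$$

$$\omega_{jv}\ge0\qquad\forall j,\ v\in V_j\tag{5}$$

Constraints (3) and (5) express the inventory as an average of nodes. Each constraint in (4) replaces all the planes of one color. The size of the model is the sum of the sizes of the blocks.

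**Theorem 1.** For every table $f:\theta\to\{0,1,\dots,N\}$, where $N\ge1$, the envelope $\bar f$ has an exact formulation on $\Theta$ of size $O(C\,b^{3/4}\log b)$, where $b=\lceil\log(C^4N)\rceil+4$.

**Proof:** Let $X_0=\{x\in\theta:f(x)=\bar f(x)\}$. As long as $|X_j|>C+1$, the set $X_j$ is not collinear. Apply Lemma 3 to it with $k_j=\lceil14\cdot2^j\sqrt b\,\rceil$, and let $X_{j+1}$ be the states of $X_j$ left uncovered. Inductively $|X_j|\le4^{-j}|\theta|$, because

$$|X_{j+1}|\le\Big(\frac18+\frac{24}{196}\Big)4^{-j}|\theta|\le4^{-j-1}|\theta|.$$

When at most $C+1$ states remain, cover them by a trivial block. The total size is

$$O(C)+\sum_{j\ge0}O\Big(\sqrt{4^{-j}|\theta|\,b\,k_j}\,\log k_j\Big)=O\Big(Cb^{3/4}\sum_{j\ge0}2^{-j/2}(j+\log b)\Big)=O(Cb^{3/4}\log b).$$

Consider a solution of (3)–(5), and let $W_j=\sum_v\omega_{jv}$. If $W_j=0$, then $z_j\ge0$. Otherwise, (1) gives $z_j\ge W_j\bar f(x_j)$, where $x_j=\sum_v\omega_{jv}v/W_j$. Thus $x\in\Theta$, and $z\ge\bar f(x)$ by convexity.

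Conversely, the projection of (3)–(5) is convex and is closed under increasing $z$. It contains $(x,f(x))$ for every $x\in X_0$, since some block covers $x$. These points include all vertices of the epigraph of $\bar f$, so the projection equals that epigraph. ∎

**Corollary 1.** Consider any demand process and any $\phi$. Suppose that $p$, $h$, the expected number of users and $1/\varepsilon$ are bounded by a fixed polynomial in $C$. Then there is a formulation of size $O(C(\log C)^{3/4}\log\log C)$ of a function $g$ with $\bar F-\varepsilon\le g\le\bar F$ on $\Theta$.

**Proof:** The EUDF is at most $\max\{p,h\}$ times the expected number of users. Hence $f=\lfloor F/\varepsilon\rfloor$ is a polynomially bounded integer table, and $b=O(\log C)$. Since $F-\varepsilon\le\varepsilon f\le F$, the function $g=\varepsilon\bar f$ has the stated accuracy. Apply Theorem 1. ∎

**Remark:** Suppose that the penalties are integers and that the demand is uniformly distributed over $M$ recorded days. Then $MF$ is an integer table, and Theorem 1 applies without rounding.

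## 5. Lower bounds

### 5.1. Approximate formulations

We use the following result.

**Proposition 1** (Averkov et al. 2018, Theorem 1, linear case). Let $\mathcal P$ be a finite family of at least two polytopes in $\mathbb R^d$, each of dimension at least one and contained in the ball of radius $R$ about the origin. Suppose that their pairwise Hausdorff distances are at least $\Delta>0$. If each has an extended formulation with $r$ inequalities, then

$$r^2\ge\frac{\log|\mathcal P|}{8d\,(1+\log(2R/\Delta)+\log\log|\mathcal P|)}.$$

**Theorem 2.** For every sufficiently large $C$, there is a station with $p=h=1$, $\phi=0$ and at most $2C$ users per period, for which $C^3F$ is an integer table and the following hold with $\varepsilon=1/(32C^3)$.

(a) Every $\varepsilon$-accurate formulation has size at least $C/19$.

(b) Every $\varepsilon$-accurate formulation without auxiliary variables has size $\Omega(C^2)$.

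**Proof:** Let $D=C-I_0-B_0$ be the number of vacant lockers, and write the EUDF as $G(I_0,D)$. Call a state *interior* if $I_0,B_0,D\ge1$. A period consisting of $a$ return attempts followed by $c$ rental attempts has penalty

$$\max\{0,a-D\}+\max\{0,\ c-I_0-a,\ c-I_0-D\}.\tag{6}$$

Use the $q=(C-4)(C-5)/2$ scenarios with $a\ge2$ and $a+2\le c\le C-2$. Give each a probability $\pi(a,c)\in\{0,1,\dots,C-1\}/C^3$, and assign the remaining probability to a period without users. This defines $C^q$ stations. Their EUDFs take values in $[0,2C]$ that are multiples of $C^{-3}$. Since (6) is convex, $F=\bar F$ on $\theta$.

*The EUDFs are well separated.* Define

$$\nabla(I,D)=G(I+1,D+1)-G(I+1,D)-G(I,D+1)+G(I,D).$$

For the single scenario (6), this difference is 1 if $D<a$ and $c=I+D+1$, and is 0 otherwise. Thus $\nabla(I,D)=\sum_{a>D}\pi(a,I+D+1)$, and

$$\pi(a,c)=\nabla(c-a,a-1)-\nabla(c-a-1,a).$$

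The right side has eight terms, all evaluated at interior states. Hence the EUDFs of two distinct stations differ by at least $1/(8C^3)$ at some interior state $x_0$. If $g$ and $g'$ are $\varepsilon$-accurate for these stations, then, after exchanging their names if necessary,

$$g(x_0)-g'(x_0)\ge\frac1{16C^3}.\tag{7}$$

The four lattice neighbors of an interior state belong to $\theta$, and $-1\le g\le2C+1$ on $\theta$. Consequently, both slopes of a plane supporting $g$ at an interior state are at most $3C$ in absolute value.

*Counting for (a).* Suppose that at least half of the stations have $\varepsilon$-accurate formulations of size at most $r$. Associate with each the polytope

$$P_g=\{(x,z):\ x\in\Theta,\ -1\le z\le3C,\ z\ge g(x)\}.$$

It has an extended formulation with $r+5$ inequalities and lies in the ball of radius $4C$. By (7) and the slope bound, the point $(x_0,g'(x_0))\in P_{g'}$ is at distance at least

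$$\frac{1}{16C^3\sqrt{1+18C^2}}\ge\frac1{80C^4}$$

from $P_g$. Proposition 1 gives

$$(r+5)^2\ge\frac{q\log C-1}{24\,(7+o(1))\log C}=(1-o(1))\frac{C^2}{336}.$$

Since $336<19^2$, statement (a) holds for more than half of the stations when $C$ is large.

*Counting for (b).* Without auxiliary variables, a formulation of size at most $r$ describes $g$ on $\Theta$ as a maximum of at most $r$ planes. Keep only the planes that attain this maximum at an interior state. Their coefficients are $O(C^2)$. Round the coefficients to multiples of $C^{-6}$. This changes the values on $\theta$ by at most $2C^{-5}$, so by (7) distinct stations give distinct rounded lists when $C$ is large.

There are only $C^{O(r)}$ such lists. If they serve at least half of the $C^q$ stations, then $r=\Omega(q)=\Omega(C^2)$. Thus (b) also holds for more than half of the stations, and some station satisfies both statements. ∎

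By Theorem 1, the same station has an exact formulation of size $O(C(\log C)^{3/4}\log\log C)$. For this station, auxiliary variables therefore save a factor of $C^{1-o(1)}$.

### 5.2. Exact formulations for a Poisson station

The station in Theorem 2 is found by counting. We next give an explicit station within the Markovian model of Kaspi et al. Although it has no free parameters, its table contains quadratically many algebraically independent numbers. The following classical theorem has also been used to produce explicit hard instances in algebraic complexity; see Kaminski and Shparlinski (2021).

**Proposition 2** (Lindemann–Weierstrass; see Baker 1975). If the algebraic numbers $\alpha_1,\dots,\alpha_n$ are linearly independent over $\mathbb Q$, then $e^{\alpha_1},\dots,e^{\alpha_n}$ are algebraically independent.

**Theorem 3.** Let renters and returners arrive according to independent Poisson processes of rate 1, and let $T=p=h=1$ and $\phi=0$. Every formulation of a function that equals $F$ on $\theta$ has at least $(9/\pi^4-o(1))C^2$ nonzero coefficients, counting right-hand sides, and has size at least $(3/\pi^2-o(1))C$.

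**Proof:** Let $\tau$ be the transcendence degree over $\mathbb Q$ of the field generated by the values of $F$. Each value is the optimum of a linear program obtained by fixing $x$ in the formulation. It therefore belongs to the field generated by the coefficients. Hence there are at least $\tau$ nonzero coefficients.

Suppose that the size is $r$. The projection is full-dimensional, so Gaussian elimination removes all equations by substituting for auxiliary variables. We may then keep only auxiliary variables whose columns form a basis of the auxiliary column space. At most $r$ remain, and the projection is unchanged. The resulting system has at most $r(r+4)$ coefficients, so $r(r+4)\ge\tau$. It remains to prove that $\tau\ge(9/\pi^4-o(1))C^2$.

*Exponentials in the table.* Fix $3\le m\le C+1$ and $B_0=C+1-m$. The usable inventory is a Markov chain on $\{0,\dots,m-1\}$ that moves to each neighbor at rate 1. Its generator $Q$ is symmetric, and the corresponding row of the table is the vector

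$$F(\cdot,B_0)=\int_0^1e^{tQ}(\mathbf e_0+\mathbf e_{m-1})\,dt.$$

For $1\le j<m/2$, put $u(I)=\cos(\pi j(2I+1)/m)$. Since $u(-1)=u(0)$ and $u(m)=u(m-1)$, we have $Qu=-\gamma u$, where $\gamma=2-2\cos(2\pi j/m)>0$. Therefore

$$\sum_{I=0}^{m-1}u(I)F(I,B_0)=2\cos(\pi j/m)\,\frac{1-e^{-\gamma}}{\gamma}.$$

The numbers $u(I)$ and $\gamma$ are algebraic, and $\cos(\pi j/m)\ne0$. Thus $e^{-\gamma}$ is algebraic over the field generated by the table.

Let $W$ be the rational span of all numbers $\cos(2\pi j/m)$ with $j\in\mathbb Z$ and $1\le m\le C+1$. The numbers $\gamma$ above, together with 1, span $W$. By Proposition 2, $\tau\ge\dim W-1$.

*The dimension of $W$.* Put $M=C+1$ and $L=\operatorname{lcm}(1,\dots,M)$. The Galois group $(\mathbb Z/L\mathbb Z)^\times$ of the $L$th cyclotomic field acts on $W$. For each $m\le M$, the space $W$ contains the maximal real subfield of the $m$th cyclotomic field. By the normal basis theorem, every even Dirichlet character modulo $m$ therefore occurs in $W\otimes_{\mathbb Q}\mathbb C$. Distinct primitive characters induce distinct characters modulo $L$. Hence

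$$\dim W\ge\sum_{m\le M}E(m),$$

where $E(m)$ is the number of even primitive characters of conductor $m$.

Let $\Phi$ be Euler's totient function, $\mu$ the Möbius function, and $*$ Dirichlet convolution. The sum $\sum_{d\mid m}E(d)$ equals $\Phi(m)/2$ for $m\ge3$, and equals 1 for $m=1,2$. Möbius inversion gives $E(m)=\frac12(\mu*\Phi)(m)+O(1)$. Since $\Phi=\mu*\mathrm{id}$,

$$\sum_{m\le M}E(m)=\frac12\sum_{d\le M}(\mu*\mu)(d)\Big(\frac{M^2}{2d^2}+O\Big(\frac Md\Big)\Big)+O(M)=\frac{M^2}{4\zeta(2)^2}+O(M\log^2M).$$

Finally, $1/(4\zeta(2)^2)=9/\pi^4$. ∎

## 6. Conclusions

Accounting for unusable bicycles makes the number of states of a station quadratic in its capacity. At polynomial precision, the number of inequalities needed to describe the fitted dissatisfaction nevertheless remains nearly linear. For polynomially bounded data and inverse-polynomial accuracy of $1/(32C^3)$ or finer, the worst-case size lies between $\Omega(C)$ and $O(C(\log C)^{3/4}\log\log C)$.

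The description of Kaspi et al. is optimal up to a constant factor, in the worst case, in two respects: its number of inequalities among formulations without auxiliary variables, and its number of nonzero coefficients among all exact formulations.

These results are asymptotic. Our formulation is dense and its constants are large, and we do not claim shorter running times at present station capacities. Two questions remain open. The first is whether the sublogarithmic factor can be removed. The second is whether nearly linear size suffices for exact formulations of arbitrary real tables. Theorem 1 depends on the precision, so it does not supply an exact upper bound matching Theorem 3.

## Appendix A1

**Table 1: Main notation**

| Symbol | Definition |
|---|---|
| $C$ | Number of lockers |
| $I_0,B_0,D$ | Initial usable bicycles, unusable bicycles and vacant lockers |
| $p,h$ | Penalties for a bicycle shortage and a locker shortage |
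| $\phi$ | Probability that a returned bicycle is unusable |
| $\theta,\Theta$ | Set of states and its convex hull |
| $F$ | The EUDF |
| $f,\bar f$ | A table and its convex envelope |
| $N,b$ | Bound on an integer table, and number of scales |
| $s_\ell(x)$ | Slack of plane $\ell$ at state $x$ |
| $V,\psi_i$ | Nodes and functions of a block |

## Appendix A2 – Proof of Lemma 1

In a set of $n$ distinct planes, call a plane *visible* if it is strictly above all the others at some point. Call two planes a *top pair* if both are strictly above all remaining planes at some point. We first show that there are at most $3n$ top pairs.

Let $\{\ell,\ell'\}$ be a top pair at $x$. After perturbing $x$, we may assume that $\ell(x)>\ell'(x)$, so $\ell$ is visible.

Suppose that $\ell'$ is also visible, say at $y$. Along the segment from $x$ to $y$, the plane $\ell'$ is strictly above every third plane, and at some point it equals $\ell$. The regions in which $\ell$ and $\ell'$ are highest therefore share an edge. The adjacency graph of these regions is planar, so the number of such pairs is at most three times the number of visible planes.

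Suppose instead that $\ell'$ is not visible, and that it has four distinct partners $\ell_1,\dots,\ell_4$, with witnesses $x_1,\dots,x_4$. At $x_i$, the plane $\ell'$ is strictly above every other plane except $\ell_i$. By Radon's theorem, the four points can be split into two parts whose convex hulls meet at a point $y$. Every other plane lies strictly below $\ell'$ on at least one whole part, and hence at $y$. This makes $\ell'$ visible, a contradiction. Each invisible plane thus has at most three partners, and the bound of $3n$ follows.

Now join two planes of $\mathcal L$ by an edge if both belong to a set $U=\{\ell\in\mathcal L:\ell(x)>z\}$ of size at most $A$. Take any nonempty $\mathcal L'\subseteq\mathcal L$, and sample its planes independently with probability $1/A$. For an edge within $\mathcal L'$, the sample meets its set $U$ in exactly the two endpoints with probability at least

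$$A^{-2}(1-1/A)^{A-2}\ge\frac1{eA^2}.$$

In that event, the edge is a top pair of the sample. The expected number of top pairs is at most $3|\mathcal L'|/A$, so $\mathcal L'$ spans at most $3eA|\mathcal L'|$ edges.

Every nonempty induced subgraph therefore has a vertex of degree at most $6eA<17A$. Removing such vertices successively and coloring them in reverse order gives a proper coloring with $17A$ colors. This coloring has the required property. ∎

## References

Aloupis, G., Cardinal, J., Collette, S., Langerman, S. and Smorodinsky, S. (2009). Coloring geometric range spaces. *Discrete & Computational Geometry* 41.

Arya, S., da Fonseca, G. D. and Mount, D. M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete & Computational Geometry* 58.

Averkov, G., Kaibel, V. and Weltge, S. (2018). Maximum semidefinite and linear extension complexity of families of polytopes. *Mathematical Programming* 167. arXiv:1605.08538.

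Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press.

Balas, E. (1979). Disjunctive programming. *Annals of Discrete Mathematics* 5.

Black, A. E., Hertrich, C., Kober, S. and Loho, G. (2026). Two linear programs are better than one. arXiv:2610.15909.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

Fiorini, S., Rothvoß, T. and Tiwary, H. R. (2012). Extended formulations for polygons. *Discrete & Computational Geometry* 48.

Freund, D., Henderson, S. G. and Shmoys, D. B. (2022). Minimizing multimodular functions and allocating capacity in bike-sharing systems. *Operations Research* 70. arXiv:1611.09304.

Kaminski, M. and Shparlinski, I. E. (2021). Sets of linear forms which are hard to compute. *Proceedings of MFCS 2021*, Article 66.

Kaspi, M., Raviv, T. and Tzur, M. (2017). Bike-sharing systems: User dissatisfaction in the presence of unusable bicycles. *IISE Transactions* 49.

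Kwan, M., Sauermann, L. and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* 375. arXiv:2006.08836.

Raviv, T. and Kolka, O. (2013). Optimal inventory management of a bike-sharing station. *IIE Transactions* 45.

Sas, E. (1939). Über eine Extremumeigenschaft der Ellipsen. *Compositio Mathematica* 6.

Shitov, Y. (2014, 2020). Sublinear extensions of polygons. arXiv:1412.0728, original and revised versions.
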